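# Loose Explanations Suffice: the Price of Imprecise Domain Knowledge in Large Margin Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how precise the explanation of a training example must be. Suppose that the explained examples have radius $R$, and that each contains an unmarked core of radius $r$ that warrants its label with margin $\gamma$. We give a learner that needs no tuning and makes $O((r/\gamma)^2\log(eR/r))$ mistakes in any dimension. This is optimal for all $\gamma\le r\le R$. We also determine the exact leading constant as $R/r\to\infty$, uniformly in $r/\gamma$. The result holds even when no explanation is supplied, so the mere existence of small explanations yields their whole benefit up to a logarithmic factor. In contrast, every learner that maintains a hyperplane can be forced to make $\Omega(R^2/\gamma^2)$ mistakes.

## 1. Introduction

An expert who labels an example can often point to the features that account for the label. In the Explanation-Augmented SVM (EA-SVM) of Sun and DeJong (2005), the other features are set to zero, and the result is called an *explained example*. Their analysis measures the explanations by the radius $R$ of the explained examples, which they write $R_V$. It arrives at a capacity of order $R^2/\gamma^2$, where $\gamma$ is the margin.

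Two radii are in play, however. The radius $R$ belongs to what the expert *marks*. A second radius $r$ belongs to what the expert *needed to mark*. The explanations of Sun and DeJong come from Hough transforms, motif searches and WordNet neighborhoods, all of which can mark far too much. When no explanation can be built, every feature is marked. What does this imprecision cost? Is the difficulty of learning governed by the explanations we are given, or by the best ones that exist?

We show that it is governed by the best ones that exist. The optimal number of mistakes is

$$M^*=\Theta\Big(\frac{r^2}{\gamma^2}\,\ln\frac{eR}{r}\Big)\qquad\text{for all }\gamma\le r\le R .$$

More exactly, as $R/r\to\infty$,

$$M^*=(1+o(1))\,\frac{\ln(R^2/r^2)}{K(\mu)},\qquad\text{where }\ \frac{2\mu^2}{1+\mu}=\frac{\gamma^2}{r^2}.$$

Here $K(\mu)$ is the capacity, in nats, of the binary symmetric channel with error probability $(1-\mu)/2$.

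The quantity $R^2/\gamma^2$ governs the Perceptron (Novikoff, 1962) and the sharp bounds for the SVM (Hanneke & Kontorovich, 2026). Later analyses of feature feedback and explanation constraints measure complexity through the feedback actually supplied (Poulis & Dasgupta, 2017; Visotsky et al., 2019; Pukdee et al., 2023).

The closest results we know use no feedback. Winnow depends only logarithmically on the number of Boolean attributes (Littlestone, 1988; Blum et al., 1995). Sabato et al. (2015) exploit a low threshold when the weights are nonnegative and the features lie in $[0,1]$. Coordinate-wise learners have regret $\sum_j|u_j|(\sum_t x_{t,j}^2)^{1/2}$ against a weight vector $u$, up to logarithmic factors and dimension-dependent terms (Kempka et al., 2019). This charges for every value of every relevant feature. Our bound allows signed, unbounded features and a different core for each example. It does not involve the dimension, and the features outside the core enter only through the logarithm.

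The analysis has three consequences:

1. Marking too much costs only a logarithmic factor, even if everything is marked.
2. No learner that maintains a hyperplane has this tolerance.
3. Misleading explanations need cost no more than a factor of about two over the bound for ignoring them.

## 2. Learning from Loose Explanations

We first treat explanations that contain a sufficient core, then relax this with slack variables, and then describe the learner.

### 2.1 Explanations with a Core

Features are indexed by $\mathbb N$. An example $x$ is a real vector with finitely many nonzero entries. We write $x_S$ for $x$ with the entries outside $S$ set to zero, and $z_+=\max(z,0)$. All norms are Euclidean.

In round $t$ the learner sees $x_t$ and predicts a label. It is then shown the label $y_t\in\{\pm1\}$ and an *explanation* $E_t\subseteq\mathbb N$. The explained example is $v_t=(x_t)_{E_t}$. Learning without explanations is the case $E_t=\mathbb N$.

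A set $S$ should warrant the label whichever other features are restored. For a weight vector $u$ we therefore define its margin as

$$\Gamma_u(x,y,S)=\min_{T\supseteq S}\ y\,u\cdot x_T=\sum_{j\in S}yu_jx_j+\sum_{j\notin S}\min(0,\,yu_jx_j).\tag{1}$$

This is a version, with margins and deletions, of a *sufficient reason* (Darwiche & Hirth, 2020). If the features outside $S$ are irrelevant, it equals $y\,u\cdot x_S$. They may also carry any amount of redundant evidence, and contrary evidence that $S$ outweighs.

A sequence is **$(\gamma,r,R)$-explainable** if there are a vector $u$ with $\|u\|\le1$ and sets $S_t\subseteq E_t$, called *cores*, such that for all $t$

$$\|v_t\|\le R,\qquad \|(x_t)_{S_t}\|\le r,\qquad \Gamma_u(x_t,y_t,S_t)\ge\gamma .$$

The cores are never shown, and $\|x_t\|$ is unrestricted. Let $M^*(\gamma,r,R)$ be the least worst-case number of mistakes of a deterministic learner on such sequences.

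EA-SVM uses the parallel constraint $u\cdot x=u\cdot x_S$ in place of (1). That constraint is too weak for our question, because it allows cancellation. Give the $n$ examples $\sqrt{3n}\,\gamma e_t$ arbitrary labels, append two constant features $\pm\sqrt3\gamma$, and take $u=(y_1/\sqrt n,\dots,y_n/\sqrt n,1,1)/\sqrt3$. The constant feature of sign $y_t$ then has margin $\gamma$ and satisfies the parallel constraint, although the labels are unpredictable.

### 2.2 Explanations without a Core

An explanation may omit something essential, and a label may be wrong. Given $u$, $\gamma$ and arbitrary sets $S_t\subseteq E_t$, we define slack variables

$$\xi_t=\big(1-\Gamma_u(x_t,y_t,S_t)/\gamma\big)_+,\qquad L=\sum_t\xi_t .$$

They appear only in the analysis. The case $L=0$ is that of Section 2.1.

### 2.3 The Voting Learner

The learner has parameters $\alpha\ge1$ and $\kappa>1$. Put $\eta=1-\kappa^{-2}$ and define the odd function

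$$\phi(s)=\begin{cases}\tanh\big(\alpha(s-s|s|/2)\big),&|s|<1,\\ 0,&|s|\ge1.\end{cases}$$

A *voter* is a pair $i=(j,\sigma)$ of a feature and a sign. It keeps a sum $\theta_i$ and a record $\rho_i$, both initially $0$. It also keeps a weight $W_{i,b}$, initially $1$, for each *scale* $b\in\kappa^{\mathbb Z}$. Scale $b$ is *awake* for voter $i$ if $b\le\rho_i$.

**Prediction.** Each voter $i=(j,\sigma)$ with $x_j\ne0$ supports the label $\sigma\,\mathrm{sign}(x_j)$ with the vote

$$V_i=(2\theta_i-\rho_i)_+^2-(2\theta_i-\rho_i-2|x_j|)_+^2+\eta\sum_{b\le\rho_i}b^2\,W_{i,b}\,\phi(|x_j|/b).$$

The label with the larger total is predicted, with ties going to $+1$.

**Update.** Nothing changes after a correct prediction. After a mistake, set

$$a_i=\begin{cases}\sigma y x_j,&j\in E,\\ \min(0,\sigma yx_j),&j\notin E.\end{cases}$$

First multiply each awake weight $W_{i,b}$ by $1+\phi(a_i/b)$. Then add $a_i$ to $\theta_i$, and replace $\rho_i$ by $\max(\rho_i,\theta_i)$. Thus any feature can be blamed, but only a marked feature can be credited.

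The weights are wealths in the sense of coin betting (Orabona & Pál, 2016). Running a grid of learning rates and waking them as needed is an idea from MetaGrad (van Erven & Koolen, 2016; Mhammedi et al., 2019). The difficulty here is that there are infinitely many features and no prior over them. The quadratic part of the vote pays for each weight as it wakes. It is a monotone variant of the potential behind the pathwise form of Doob's inequality (Acciaio et al., 2013). Foster et al. (2018) develop the use of such potentials in online learning.

**Theorem 1 *Growth of the awake weight.*** If $\|v_t\|\le R$ for all $t$, then after $M$ mistakes

$$\eta\sum_i\sum_{b\le\rho_i}b^2W_{i,b}\le 8MR^2 .$$

**Proof:** Let $U(\theta,\rho)=\rho^2+(2\theta-\rho)_+^2$ and

$$\Psi_i=U(\theta_i,\rho_i)+\eta\sum_b b^2(W_{i,b}-1).$$

Only finitely many weights differ from $1$, and all of these are awake. Since $\eta\sum_{b\le\rho}b^2\le\rho^2$, we have $\Psi_i\ge\eta\sum_{b\le\rho_i}b^2W_{i,b}$. Initially $\Psi_i=0$. It suffices to show that a mistake raises $\sum_i\Psi_i$ by at most $8R^2$.

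Consider a voter with $a=|x_j|>0$. There are three cases.

*It supports $-y$.* Then $a_i=-a$ and $\rho_i$ is unchanged, so $\Psi_i$ falls by exactly $V_i$.

*It supports $y$ and $j\notin E$.* Then $\Psi_i$ changes by $0\le V_i$.

*It supports $y$ and $j\in E$.* Then $\theta'=\theta+a$. Updating the record cannot increase $U$, since for $\theta'>\rho$ we have $U(\theta',\rho)-U(\theta',\theta')=2(\theta'-\rho)^2$. The derivative of $z_+^2$ is $2$-Lipschitz, so with $z=2\theta-\rho$,

$$(z+2a)_+^2-z_+^2\le z_+^2-(z-2a)_+^2+8a^2 .$$

The weight term of $\Psi_i$ rises by exactly the weight term of $V_i$. Hence $\Psi_i$ rises by at most $V_i+8x_j^2$.

On a mistake, the total vote for $y$ is at most the total vote for $-y$. The sum of all changes is therefore at most $8\|x_E\|^2$. $\square$

### 2.4 Choosing the Parameters

The *default* setting is $\alpha=1$, $\kappa=2$. It uses no knowledge of $\gamma$, $r$ or $R$. Other settings are needed only for the exact constant.

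Only scales with $|x_j|<b\le\rho_i$ take part in a round, and $\rho_i\le MR$. A nonzero feature thus costs $O(\log(2+MR/|x_j|))$ operations per round in the default setting.

## 3. Analysis

Throughout this section we write

$$h=\gamma^2/r^2,\qquad P=R^2/r^2 .$$

We bound the growth of a single weight, combine the features, and then give matching lower bounds.

### 3.1 A Single Weight

For $\mu\in[0,1]$ let

$$K(\mu)=\tfrac{1+\mu}2\ln(1+\mu)+\tfrac{1-\mu}2\ln(1-\mu),\qquad \tau(\mu)=\frac{2\mu^2}{1+\mu}.$$

The map $\tau$ is an increasing bijection of $[0,1]$. Define $I=K\circ\tau^{-1}$. For $0<\mu<1$,

$$I'(\tau(\mu))=\frac{K'(\mu)}{\tau'(\mu)}=\frac{\operatorname{artanh}\mu}{\mu}\cdot\frac{(1+\mu)^2}{2(2+\mu)} .$$

Both factors increase, and their product tends to $1/4$ as $\mu\to0$. So $I$ is convex and $I(z)\ge z/4$. Also, $I(z)/z$ extends to a positive continuous function on $[0,1]$. Put

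$$c(\alpha)=\max_{0\le z\le1}\big(\alpha z/4-I(z)\big)\ge0 ,$$

and note that $c(1)=0$.

Let $\psi(s)=s$ for $s\le0$ and $\psi(s)=(s-s^2)_+$ for $s\ge0$. For all real $s$,

$$\max\big(s-s^2,\ \min(s,0)\big)\le\psi(s)\le\min(s,\,1/4).\tag{2}$$

**Lemma 1 *One update.*** For all real $s$, $\ \ln(1+\phi(s))\ge\alpha\psi(s)-c(\alpha)$.

**Proof:** If $|s|\ge1$, the left side is $0$ and $\psi(s)\le0$. If $|s|<1$, then $\psi(s)-\psi(-s)=2s-s|s|$, so

$$\ln(1\pm\phi(s))=\alpha\psi(\pm s)-Z(s),\qquad Z(s)=\ln\frac{e^{\alpha\psi(s)}+e^{\alpha\psi(-s)}}2 .$$

We must show $Z(s)\le c(\alpha)$. As $Z$ is even, take $0\le s<1$ and put $\mu=\phi(s)\ge0$. Averaging the two identities with weights $(1\pm\mu)/2$ gives

$$Z(s)=\alpha\Big(\mu s-\frac{1+\mu}2s^2\Big)-K(\mu)\le\frac{\alpha\,\tau(\mu)}4-K(\mu)\le c(\alpha).\qquad\square$$

Number the mistake rounds $t=1,\dots,M$, and let $a_{t,i}$ be the update values.

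**Lemma 2 *All updates.*** After $M$ mistakes, every voter $i$ and scale $b$ satisfy

$$\alpha\sum_{t=1}^M\psi(a_{t,i}/b)\le\ln W_{i,b}+Mc(\alpha)+\frac{5\alpha}4 .$$

**Proof:** Assume $M\ge1$. The rounds that begin with $b$ asleep form an initial segment $1,\dots,t_0$ with $t_0\ge1$. At the start of round $t_0$ we have $\theta_i\le\rho_i<b$. By (2), the rounds before $t_0$ contribute at most $\theta_i/b<1$ to the sum, and round $t_0$ contributes at most $1/4$. The weight $W_{i,b}$ is the product of the factors $1+\phi(a_{t,i}/b)$ over $t>t_0$. Apply Lemma 1 to each factor. $\square$

### 3.2 The Mistake Bound

We follow each feature $j$ at a scale proportional to $|u_j|$. The features outside the core then incur no quadratic loss.

**Lemma 3 *Combining the features.*** Consider a finite sequence with $\|v_t\|\le R$. Let $\|u\|\le1$ and $\gamma,r>0$, and let $S_t\subseteq E_t$ satisfy $\|(x_t)_{S_t}\|\le r$, with total slack $L$. The number $M$ of mistakes satisfies

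$$\frac{\alpha h}{4\kappa}(M-2L)\le Mc(\alpha)+\frac{5\alpha}4+\ln\Big(1+\frac{2MhP}{\eta}\Big).\tag{3}$$

**Proof:** Let $\lambda=2r^2/\gamma$. All sums over $j$ run over the features with $u_j\ne0$. For such $j$, let $i(j)=(j,\mathrm{sign}\,u_j)$, and let $b_j$ be the scale in $[\lambda|u_j|,\kappa\lambda|u_j|)$. Define

$$g_{t,j}=|u_j|\,b_j\,\psi(a_{t,i(j)}/b_j).$$

If $j\in S_t$, then $j\in E_t$, and $\psi(s)\ge s-s^2$ gives $g_{t,j}\ge y_tu_jx_{t,j}-x_{t,j}^2/\lambda$. If $j\notin S_t$, then $\psi(s)\ge\min(s,0)$ gives $g_{t,j}\ge\min(0,y_tu_jx_{t,j})$, whether or not $j\in E_t$. By (1),

$$\sum_jg_{t,j}\ge\Gamma_u(x_t,y_t,S_t)-\frac{r^2}\lambda\ge\frac\gamma2-\gamma\xi_t .$$

Hence $G=\frac{\alpha}{\kappa\lambda}\sum_{t,j}g_{t,j}$ is at least the left side of (3).

Let $w_j=W_{i(j),b_j}$ if this weight is awake at the end, and $w_j=0$ otherwise. In both cases $\ln W_{i(j),b_j}\le\ln(1+w_j)$. Multiply the inequality of Lemma 2 by $|u_j|b_j/(\kappa\lambda)\le u_j^2$ and sum over $j$:

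$$G\le Mc(\alpha)+\frac{5\alpha}4+\sum_ju_j^2\ln(1+w_j).$$

Since $\sum_ju_j^2\le1$, Jensen's inequality bounds the last sum by $\ln(1+\sum_ju_j^2w_j)$. Finally, Theorem 1 gives

$$\sum_ju_j^2w_j\le\frac1{\lambda^2}\sum_jb_j^2w_j\le\frac{8MR^2}{\eta\lambda^2}=\frac{2MhP}\eta .\qquad\square$$

**Theorem 2 *Mistake bound with loose explanations.*** Run the default learner on any finite sequence with $\|v_t\|\le R$. For every $u$ with $\|u\|\le1$, every $\gamma>0$ and $0<r\le R$, and every choice of $S_t\subseteq E_t$ with $\|(x_t)_{S_t}\|\le r$,

$$M\le 3L+\frac{r^2}{\gamma^2}\Big(54+24\ln\frac Rr\Big).$$

**Proof:** Put $N=Mh$. With $\alpha=1$, $\kappa=2$ and $P\ge1$, inequality (3) gives

$$N\le2Lh+10+8\ln P+8\ln(1+8N/3).$$

The tangent bound $\ln z\le\ln64-1+z/64$ shows that the last term is at most $26+N/3$. Therefore $N\le3Lh+54+12\ln P$. $\square$

### 3.3 Optimality and the Exact Constant

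From here on $\gamma\le r\le R$. Call a list of examples *shattered* if every labeling of it is $(\gamma,r,R)$-explainable with $E_t=\mathbb N$. Let $D=D(\gamma,r,R)$ be the largest size of a shattered list. An adversary can contradict every prediction on such a list, so $D\le M^*$.

**Theorem 3 *The optimal order.*** For all $\gamma\le r\le R$,

$$\Big\lfloor\frac{r^2}{\gamma^2}\Big\rfloor\Big(1+\Big\lfloor\log_2\frac{R^2}{r^2}\Big\rfloor\Big)\le D\le M^*\le\frac{r^2}{\gamma^2}\Big(54+24\ln\frac Rr\Big).$$

**Proof:** The upper bound is Theorem 2. For the lower bound, let $k=\lfloor1/h\rfloor$ and $\ell=1+\lfloor\log_2P\rfloor$. Use $k$ blocks of examples with disjoint features.

A block has $\ell$ examples, and one feature for each $\omega\in\{\pm1\}^\ell$ with $\omega_1=1$. Its $t$-th example has value $r\omega_t$ at $\omega$, and so has squared norm $2^{\ell-1}r^2\le R^2$.

Given labels $y\in\{\pm1\}^\ell$ for the block, put weight $y_1/\sqrt k$ on the feature $\omega=y_1y$ and zero on the others. Over all blocks this defines a unit vector. The chosen feature is a core of norm $r$ and margin $r/\sqrt k\ge\gamma$ for every example of its block. $\square$

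**Theorem 4 *The exact price of imprecision.*** As $R/r\to\infty$, uniformly over $0<\gamma\le r$, both $D$ and $M^*$ equal

$$(1+o(1))\,\frac{\ln(R^2/r^2)}{I(\gamma^2/r^2)} .$$

For $r=\gamma$ this is $(1+o(1))\log_2(R^2/r^2)$. If also $r/\gamma\to\infty$, it is $(8+o(1))(r/\gamma)^2\ln(R/r)$.

**Proof:** *Upper bound on $M^*$.* Fix $\kappa>1$ and take $\alpha=4I'(h/\kappa)\ge1$. By convexity, the maximum defining $c(\alpha)$ is attained at $h/\kappa$. So $\alpha h/(4\kappa)-c(\alpha)=I(h/\kappa)$.

Put $Y=M\,I(h/\kappa)$. Then $Mh\le4\kappa Y$, and (3) with $L=0$ gives

$$Y\le\ln P+5I'(1/\kappa)+\ln(1+8\kappa Y/\eta).$$

This inequality does not involve $h$. Thus $Y\le(1+o(1))\ln P$ uniformly in $h$, for fixed $\kappa$. Since $I(z)/z$ is positive and continuous on $[0,1]$, we have $\sup_hI(h)/I(h/\kappa)\to1$ as $\kappa\to1$. The upper bound follows.

*Lower bound on $D$.* Let $\mu=\tau^{-1}(h)$, so that $I(h)=K(\mu)$. Fix $\varepsilon\in(0,1)$ and put

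$$\nu=\min(1,(1+\varepsilon)\mu),\qquad n=\big\lfloor(1-\varepsilon)\ln P/K(\nu)\big\rfloor .$$

Use one feature for each $\omega\in\{\pm1\}^n$. For a labeling $y\in\{\pm1\}^n$, let

$$A=\Big\{\omega:\sum_ty_t\omega_t\ge\mu n\Big\},\qquad p=|A|/2^n .$$

Let $\mu'$ be the mean of $y_t\omega_t$ over $\omega\in A$. By symmetry, $p$ and $\mu'$ depend on neither $y$ nor $t$, and $\mu'\ge\mu$. Define $\beta>0$ by $\beta^2|A|(1+\mu')/2=r^2$, and let $x_t$ have value $\beta\omega_t$ at $\omega$. These examples do not depend on $y$, and

$$\|x_t\|^2=\beta^22^n\le2r^2/p .$$

Take $u=\mathbf 1_A/\sqrt{|A|}$ and $S_t=\{\omega\in A:\omega_t=y_t\}$. Then $\|(x_t)_{S_t}\|=r$, and

$$\Gamma_u(x_t,y_t,S_t)=\beta\sqrt{|A|}\,\mu'=r\sqrt{\tau(\mu')}\ge\gamma .$$

So the $n$ examples are shattered provided that $2/p\le P$.

To verify this, note that $nK(\nu)\ge(1-\varepsilon)\ln P-\ln2$. Also $K(\nu)\le\nu^2\le4\mu^2$, by $\ln(1+z)\le z$. Hence $n\mu^2\to\infty$ uniformly in $h$.

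Let $Q$ be the law under which the signs $y_t\omega_t$ are independent with mean $\nu$. If $\nu=1$, then $Q(A)=1$. Otherwise Chebyshev's inequality gives $Q(A)\ge1-1/(n\varepsilon^2\mu^2)=1-o(1)$. The relative entropy of $Q$ from the uniform law is $nK(\nu)$. The data processing inequality for the event $A$ therefore gives

$$Q(A)\ln(1/p)-\ln2\le nK(\nu)\le(1-\varepsilon)\ln P .$$

Thus $2/p\le P$ once $P$ exceeds a threshold that depends only on $\varepsilon$. For such $P$,

$$D\,K(\mu)\ge\frac{K(\mu)}{K(\nu)}\big((1-\varepsilon)\ln P-\ln2\big).$$

Since $K(z)/z^2$ extends to a positive continuous function on $[0,1]$, the ratio $K(\mu)/K(\nu)$ tends to $1$ uniformly as $\varepsilon\to0$. $\square$

The cube construction and the exponent $K$ are familiar from boosting by majority (Freund, 1995) and binomial weighting of experts (Cesa-Bianchi et al., 1996). Theorem 4 shows that this construction is asymptotically the worst case among all real-valued data in all dimensions. This remains so against an adaptive adversary with unlimited mass outside the explanations.

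### 3.4 Generalization

Standard arguments (Littlestone, 1989; Ehrenfeucht et al., 1989) transfer these results to random samples. The resulting classifier needs no explanation at test time.

**Theorem 5 *Generalization with loose explanations.*** Run the default learner on $m$ independent draws $(x_t,y_t,E_t)$ from any distribution. Let $f_t$ be its classifier before round $t$. With probability at least $1-\delta$, the majority vote of $f_1,\dots,f_m$ has error at most

$$\frac4m\Big(3L+\frac{r^2}{\gamma^2}\Big(54+24\ln\frac Rr\Big)+\ln\frac1\delta\Big).$$

This holds simultaneously for all choices allowed by Theorem 2 on the training sample.

Conversely, let $m\ge D\ge2$. Every learner has expected error at least $(D-1)/(8m)$ on some distribution whose support is $(\gamma,r,R)$-explainable.

**Proof:** Let $\epsilon_t$ be the error rate of $f_t$, and let $X_t$ indicate a mistake in round $t$. Given the past, $e^{-X_t}$ has mean $1-(1-1/e)\epsilon_t\le e^{-\epsilon_t/2}$. So $\mathbb E\exp(\frac12\sum_t\epsilon_t-M)\le1$. By Markov's inequality, $\sum_t\epsilon_t\le2(M+\ln(1/\delta))$ with probability at least $1-\delta$. The majority errs only where at least half of the $f_t$ err, so its error is at most $\frac2m\sum_t\epsilon_t$. Now apply Theorem 2.

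For the converse, label a shattered list of size $D$ uniformly at random. Give mass $1/m$ to each of $D-1$ points and the rest to the last. Each of these $D-1$ points is absent from the sample with probability $(1-1/m)^m\ge1/4$. It is then misclassified with probability $1/2$. $\square$

## 4. Comparisons

We examine the bound through three further questions.

**Question 1: Could a Hyperplane Do as Well?**

Call a learner *linear* if it commits to a classifier $\mathrm{sign}(w\cdot x+w_0)$ before seeing each example. This covers the Perceptron and Winnow. It also covers the SVM and EA-SVM with a linear kernel, retrained after each round with any parameters. The following adversary is in the style of Angluin (1990).

**Theorem 6 *Linear learners pay quadratically.*** Every deterministic linear learner makes at least $\lfloor R^2/(4\gamma^2)\rfloor$ mistakes on some $(\gamma,\gamma,R)$-explainable sequence.

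**Proof:** Let $k=\lfloor R^2/(4\gamma^2)\rfloor$, assume $k\ge1$, and take $E_t=\mathbb N$. On $2k$ features define

$$x^{(j)}=\frac{\gamma}{\sqrt k}\mathbf 1-2\sqrt k\,\gamma\,e_j,\qquad j=1,\dots,2k .$$

These vectors have squared norm $(4k-2)\gamma^2\le R^2$ and sum to zero. So for any $w$, some $j$ has $w\cdot x^{(j)}\le0\le w\cdot(-x^{(j)})$. The classifier then errs on $(x^{(j)},+1)$ or on $(-x^{(j)},-1)$, and the adversary presents that example.

After $k$ rounds, there is a set $S$ of $k$ indices that were never chosen. With $u=\mathbf 1_S/\sqrt k$, the set $S$ is a core of norm $\gamma$ and margin $\gamma$ for every example presented. $\square$

On every such sequence the voting learner makes at most $54+24\ln(R/\gamma)$ mistakes. The gap is exponential.

**Question 2: Can Misleading Explanations Hurt?**

Run two copies of the default learner. The first receives the explanations $E_t$, and the second receives $\mathbb N$. Follow one copy until it errs, update only that copy, and switch to the other.

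Theorem 2 applies to each copy on the rounds in which it is followed. Let $B_1$ and $B_2$ be the resulting bounds. Mistakes alternate between the copies, so there are at most $2\min(B_1,B_2)+1$ in all. The bound $B_2$ does not depend on the supplied explanations, and it is already logarithmic in the radius of the raw examples.

**Question 3: What Does the Bound Say for Boolean Concepts?**

Let an example be positive when at least $\ell$ of $k$ relevant attributes are present, where $1\le\ell\le k$. Suppose that at most $n$ of the infinitely many attributes are present in any example. Append a constant feature $\sqrt\ell$. Give weight $1$ to each relevant attribute and $-(\ell-\frac12)/\sqrt\ell$ to the constant feature, and divide all weights by $\sqrt{2k}$.

Any $\ell$ present relevant attributes form a core of a positive example. The constant feature is a core of a negative one. Thus $r^2=\ell$, $\gamma^2=1/(8k)$ and $R^2=n+\ell$, and Theorem 2 gives $O(k\ell\log(2+n/\ell))$ mistakes.

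This recovers the order of Littlestone's (1988) bound for Winnow, with no knowledge of $k$, $\ell$ or $n$. Taking $S_t=E_t=\mathbb N$ and $r=R$ recovers the order of Novikoff's bound. Both classical guarantees are thus cases of one statement about explanations.

## 5. Conclusion

The difficulty of large margin learning depends quadratically on the radius of the smallest sufficient explanations, and only logarithmically on the radius of the supplied explanations that contain them. We have determined this dependence up to constant factors for all parameters, and with its exact leading constant as $R/r\to\infty$. The guarantee therefore favors an expert who marks generously, since omitting part of a core incurs slack while marking extra features costs only a logarithm.

The learner works on explicit features. It applies to a polynomial kernel only after expansion into monomials, with (1) imposed on the monomials. We have not shown that the same law holds when sufficiency is required only for masks on the inputs of a nonlinear kernel. We have also not tested the learner empirically.
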